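\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Minimum Rate of Stable Source Coding for Sparse Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder is $(D,D')$-stable if changing at most $D$ source symbols changes at most $D'$ bits of the codeword. Wen and Gohari asked for the minimum rate of a stable lossless code and proved converse bounds. We give bounds that match for sparse binary sources. Take a Bernoulli$(p)$ source with $p\le 1/2$, an integer $L$, and $D'=LD$ with $D$ sublinear in the blocklength. Up to a factor $1+O(e^{-cL}+p^c)$, where $c>0$ is an absolute constant, the minimum rate is the least $R$ with $R\,h_2(\min\{Lp/R,1/2\})\ge h_2(p)$. For small $p$, this determines the optimal $L$ to within one at every rate $R\ge(1+p^c)h_2(p)$. The encoder records the occupied cells of a hash table. When $D$ is linear in the blocklength, we also find the minimum rate exactly on an open set of parameters with small $p$.
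\end{abstract}

\section{Introduction}

Learned compressors tend to react mildly to small changes of their input, whereas the random binning used in achievability proofs does not. To measure what such a restriction costs, Wen and Gohari \cite{WG} called an encoder $f_n$ \emph{$(D_n,D_n')$-stable} if, for all source sequences $x,x'$,
\begin{equation}\label{eq:stable}
d_H(x,x')\le D_n\implies d_H\bigl(f_n(x),f_n(x')\bigr)\le D_n'.
\end{equation}
They posed the problem of finding the minimum lossless rate as a function of $(D_n,D_n')$. For binary sources they derived two converse bounds, by comparing degrees and cliques of a source graph and a codeword graph. They gave no achievability result.

Stable codes have been constructed in other contexts. The syndrome of a low-density parity-check code is stable \cite{CSV}, but by Gallager's bound \cite{Gal} its stability constant diverges as the rate approaches the entropy. Montanari and Mossel \cite{MM} used nonlinear checks to reach the entropy with a bounded constant, for a dense set of sources. Related requirements appear in update-efficient coding \cite{MCW,VT}. For sparse sources one can also use Bloom filters \cite{Bloom}, which are the designs of nonadaptive group testing \cite{AJS}, or the monotone encodings of \cite{MNS,AH}. To our knowledge, none of these works identifies the optimal trade-off between rate and stability.

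We identify it for sparse Bernoulli sources. Suppose that changing one source bit may change $L$ code bits, and that the all-zero sequence has the all-zero codeword. A typical codeword then has at most about $Lpn$ ones, so the codewords must fit in a Hamming ball of that radius. To fill this ball, every one of the source has to contribute $L$ new ones to the codeword. Parity checks and Bloom filters fail to do so, because contributions that meet in a code bit cancel or merge. Our encoder sends the later contribution to another free bit. This can displace many other contributions, but the codeword records only which bits are occupied, and that set grows by exactly one element.

The placement rule is that of ordered and history-independent hash tables \cite{AK,BG}. The induction behind its stability is known; it appears, for example, in the analysis of the random-permutation algorithm in \cite{BKPTW}. Our main technical result is that the occupied set alone, with the contents of the table discarded, determines the source at an almost optimal rate.

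\smallskip
\noindent\textbf{Contributions.}
For every Bernoulli$(p)$ source and every integer $L$, we determine the minimum rate of $(D_n,LD_n)$-stable codes with $D_n=o(n)$ up to a factor $1+O(e^{-cL}+p^c)$. The converse is a short iteration of the clique argument of \cite{WG}, and the work lies in the achievability. One consequence is that, for small $p$, a rate $(1+p^c)h_2(p)$ needs about $\frac12\log_2(1/p)$ changed code bits per changed source bit. For $D_n=d_1n$, we find the optimal $D_n'$ asymptotically as $p\to0$ with $R/h_2(p)$ fixed, provided $2p/d_1$ is an integer. We also obtain the exact minimum rate for small $p$ and $d_1$ in an interval starting at $p$. The constants in our proofs are poor, so the results should be read asymptotically.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the setting. The bounds are stated in Section~\ref{sec:bounds} and proved in Section~\ref{sec:proofs}, with three auxiliary proofs in the appendix. Section~\ref{sec:num} compares them with earlier bounds and codes, and Section~\ref{sec:future} lists what remains open.

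\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

The source $X^n$ has independent Bernoulli$(p)$ coordinates, with $0<p\le\frac12$. A code of rate $R$ consists of maps $f_n:\{0,1\}^n\to\{0,1\}^m$ and $g_n:\{0,1\}^m\to\{0,1\}^n$, where $m=\lfloor Rn\rfloor$. As in \cite{WG}, the rate $R$ is \emph{$(D_n,D_n')$-achievable} if some sequence of codes satisfies \eqref{eq:stable} for \emph{all} pairs $x,x'$ and has $\Pr[g_n(f_n(X^n))\ne X^n]\to0$. Let $R^*(D_n,D_n')$ be the infimum of such rates. In the sublinear regime, $D_n\ge1$ is an integer. By the triangle inequality, a $(1,L)$-stable encoder is $(D,LD)$-stable for every $D$.

\subsection{Notations}

Logarithms $\log$ are binary and $\ln$ is natural. We write $h_2$ for the binary entropy and $h_2^{-1}$ for its inverse on $[0,\frac12]$. We often use
\begin{equation}\label{eq:hbounds}
u\log(1/u)\le h_2(u)\le u\log(e/u).
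\end{equation}
A binary string is identified with its support, so $|x|$ is its weight. The letters $c,C$ denote positive absolute constants, which may differ between statements. In the notations $o(1)$ and $o(n)$ within proofs, $n\to\infty$ with all other parameters fixed.

Put $K=pn$, and call $x$ \emph{typical} if $\bigl||x|-K\bigr|\le n^{2/3}$. The source is typical with probability $1-o(1)$, and each typical sequence has probability $2^{-nh_2(p)+o(n)}$. Since $\Pr[X^n\supseteq z]=p^{|z|}$, every set $z$ satisfies
\begin{equation}\label{eq:count}
\#\{x'\text{ typical}:x'\supseteq z\}\le 2^{nh_2(p)+o(n)}p^{|z|}.
\end{equation}

\section{Converse and achievability bounds}\label{sec:bounds}

For $R\ge h_2(p)$, define
\[
\mu(R)=h_2^{-1}\Bigl(\frac{h_2(p)}{R}\Bigr),\qquad \lambda(R)=\frac{R\,\mu(R)}{p},\qquad \Lambda=\frac{h_2(p)}{2p}.
\]
Since $h_2(u)/u$ is strictly decreasing, $\lambda(R)$ decreases strictly from $\Lambda$ to $0$. For real $L>0$, let
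\[
R_0(L)=\min\{R\ge h_2(p):\lambda(R)\le L\}.
\]
Thus $R_0(L)$ solves $R\,h_2(Lp/R)=h_2(p)$ when $L\le\Lambda$, and equals $h_2(p)$ when $L\ge\Lambda$. Note that $R_0(1)=1$.

\begin{theorem}[Converse]\label{thm:conv}
Let $R$ be $(D_n,D_n')$-achievable. Then $R\ge h_2(p)$, and the following hold.
\begin{itemize}
\item[(i)] If $D_n=o(n)$, then $\liminf_n D_n'/D_n\ge\lambda(R)$.
\item[(ii)] If $D_n/n\to d_1>0$ and $D_n'/n\to d_2$, then $d_2\ge 2p\lambda(R)/\lceil 2p/d_1\rceil$.
\end{itemize}
\end{theorem}

\begin{theorem}[Minimum rate]\label{thm:main}
For every $p\in(0,\frac12]$ and every integer $L\ge1$,
\[
R_0(L)\ \le\ R^*(D_n,LD_n)\ \le\ \bigl(1+Ce^{-cL}+Cp^c\bigr)R_0(L),
\]
provided that $D_n=o(n)$, or that $D_n/n\to 2p/J$ for a positive integer $J$. The upper bound is achieved by $(1,L)$-stable encoders.
\end{theorem}

For fixed $L\ge2$ and $p\to0$, we have $R_0(L)\sim Le^{1/L-1}p^{1-1/L}$. The theorem gives this order of magnitude for every $L$, and the leading constant up to an error exponentially small in $L$. In the other direction, fix $D_n=o(n)$ and let $L^*(R)$ be the least integer $L$ for which $R$ is $(D_n,LD_n)$-achievable.

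\begin{corollary}[Optimal stability constant]\label{cor:L}
For every $\delta\in(0,1]$ there is $p_0(\delta)>0$ such that, for all $p\le p_0(\delta)$ and all $R\ge(1+p^c)h_2(p)$,
\[
\lceil\lambda(R)\rceil\le L^*(R)\le\lceil\lambda(R)+\delta\rceil .
\]
\end{corollary}

In this range $L^*(R)$ is therefore known exactly, unless $\lambda(R)$ is an integer or lies within $\delta$ below one. In the linear regime we can treat every rate above the entropy.

\begin{theorem}[Linear regime]\label{thm:lin}
Let $p$ be smaller than a suitable absolute constant, let $R>h_2(p)$, and let $d_1>0$. The infimum $d_2^*$ of those $d_2$ for which $R$ is $(d_1n,d_2n)$-achievable satisfies
\[
\frac{2p\lambda(R)}{\lceil 2p/d_1\rceil}\ \le\ d_2^*\ \le\ (\lambda(R)+2)\,d_1+p^{1+c}.
\]
\end{theorem}

If $d_1=2p/J$ with $J$ and $R/h_2(p)$ fixed, the ratio of the two sides tends to one as $p\to0$. The last result shows that the ceiling on the left reflects a real effect.

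\begin{theorem}[Exact rate in the linear regime]\label{thm:exact}
For every $\sigma>0$ there is $p_0(\sigma)>0$ with the following property. Let $p\le p_0(\sigma)$, $d_1\ge p$ and $d_2>0$, and put $\mu=\mu(R_0(d_2/p))$. If
\begin{equation}\label{eq:plateau}
1-(1-\mu)^{1-d_1/(2p)}\ge\frac{\mu}{2}+\sigma,
\end{equation}
then $R^*(d_1n,d_2n)=R_0(d_2/p)$.
\end{theorem}

Since $1-\sqrt{1-\mu}>\mu/2$, for each $\mu$ and small enough $\sigma$ condition \eqref{eq:plateau} holds on an interval of values of $d_1$. For example, if $p$ is small and $p\le d_1\le1.16\,p$, then $R^*(d_1n,d_2n)=h_2(p)$ exactly when $d_2\ge h_2(p)/2$.

\section{Proofs}\label{sec:proofs}

\subsection{Iterating the clique bound}

We use Kleitman's theorem \cite{Kle}: a subset of $\{0,1\}^m$ of diameter at most $2v<m$ has at most $\sum_{i\le v}\binom mi\le 2^{mh_2(v/m)}$ elements.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
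There are $2^{nh_2(p)-o(n)}$ correctly decoded typical sequences, so $R\ge h_2(p)$. Fix $0<\epsilon<p$. By the pigeonhole principle, some set of $\lceil\epsilon n\rceil$ positions is contained in at least $2^{n(h_2(p)-h_2(\epsilon))-o(n)}$ of these sequences. For large $n$, their pairwise distances are at most $(2p-\epsilon)n$. Any two of them are therefore joined by a chain of $J_n=\lceil(2p-\epsilon)n/D_n\rceil$ steps of length at most $D_n$. Their codewords are distinct and form a set of diameter at most $J_nD_n'$. By Kleitman's theorem,
\[
\liminf_{n\to\infty}\frac{J_nD_n'}{2n}\ge R\,h_2^{-1}\Bigl(\frac{h_2(p)-h_2(\epsilon)}{R}\Bigr).
\]
In case (i), $J_nD_n/n\to2p-\epsilon$. In case (ii), $J_n\le\lceil2p/d_1\rceil$ for large $n$. Now let $\epsilon\to0$.
\end{proof}

\subsection{The occupancy encoder}

Fix a real number $\ell\ge3$ and put $L=\lceil\ell\rceil$. We call the $m$ code bits \emph{cells}.

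\begin{definition}[Occupancy encoder]
Position $i\in\{1,\dots,n\}$ owns a \emph{particle} $(a,i)$ in each round $a=2,\dots,L$. It also owns a particle $(1,i)$ in round $1$ if $i\le(\ell-L+1)n$. Each particle has a fixed ranking of the cells. To encode $x$, take the particles owned by the positions in $x$ in lexicographic order. Each occupies its highest-ranked free cell, if any cell is free. The codeword $f(x)$ is the set of occupied cells.
\end{definition}

If $\ell$ is an integer, every position owns exactly $\ell$ particles. Non-integer values are needed only at rates very close to the entropy.

\begin{lemma}[Stability]\label{lem:stable}
For any rankings, $f(x)\subseteq f(x\cup\{i\})$ and $|f(x\cup\{i\})\setminus f(x)|\le L$. In particular, $f$ is $(1,L)$-stable.
\end{lemma}

\begin{proof}
Compare two runs, the second with one extra particle, and let $A$ and $B$ be their occupied sets. We claim that $A\subseteq B$ and $|B\setminus A|\le1$ at all times. This is clear up to and including the placement of the extra particle. Suppose a later particle takes cell $u$ in the first run. If $u\notin B$, it takes $u$ in the second run too. If $u\in B$, then $A\cup\{u\}=B$, and the second run gains at most one cell. If it finds no free cell in the first run, both tables are full. This proves the claim. Now add the particles of $i$ one at a time.
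\end{proof}

From now on, the rankings are independent and uniformly random, and
\[
\mu=\ell p/R<\tfrac12 .
\]
Let $r(x)$ be the number of particles of $x$. Call a typical $x$ \emph{balanced} if $|r(x)-\ell K|\le Ln^{2/3}$. The source is balanced with probability $1-o(1)$. For balanced $x$ and large $n$, we have $|f(x)|=r(x)=\mu m+o(n)\le m/2$. Hence $f(x')=f(x)$ forces $r(x')=r(x)$.

\subsection{Collision probabilities}

Let $x\ne x'$ satisfy $r(x)=r(x')=r\le m/2$. Run the two encodings together, with one step for each particle of $x\cup x'$. Let $A$ and $B$ be the current occupied sets of $x$ and $x'$. A step is \emph{common} if its particle belongs to both sequences, and \emph{private} otherwise. Each sequence has the same number $s\ge1$ of private steps.

A private step increases $|A\cap B|$ by $0$ or $1$. A common step increases it by $1$ or $2$: if the particle takes different cells in the two runs, the higher-ranked one was already occupied in the other run. Call a step a \emph{merge} if the larger increase occurs. At all times,
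\begin{equation}\label{eq:disc}
|B\setminus A|=\#\{\text{private steps of $x'$ so far}\}-\#\{\text{merges so far}\},
\end{equation}
and likewise for $|A\setminus B|$. Thus both differences are at most $s$, and $f(x)=f(x')$ exactly when there are $s$ merges.

We need two elementary facts.
\begin{itemize}
\item[(F1)] Let $S\subseteq T$ be sets of cells. The event that the highest-ranked cell of $T$ lies outside $S$ is independent of the order induced on $S$. Indeed, the event is invariant under permutations of $S$.
\item[(F2)] Suppose the $i$th of a sequence of events has probability at most $q_i$ given the past. Then at least $M\ge1$ of them occur with probability at most $(\sum_iq_i)^M/M!\le(e\sum_iq_i/M)^M$, by a union bound over sets of $M$ indices.
\end{itemize}

\begin{lemma}[Nearby sequences]\label{lem:near}
$\Pr[f(x)=f(x')]\le(22s/m)^s$.
\end{lemma}

\begin{proof}
Each run always has at least $m/2$ free cells. A private step is therefore a merge with probability at most $2s/m$. A common step is a merge if the particle lands in $B\setminus A$ in the first run and in $A\setminus B$ in the second. Suppose the former cell is ranked higher. Then the best cell of $(A\cap B)^c$ lies in $B\setminus A$, and the best cell of $B^c$ lies in $A\setminus B$. By (F1), this has probability at most $(2s/m)^2$. The other case is symmetric. The bounds on the merge probabilities thus sum to at most
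\[
2s\cdot\frac{2s}{m}+r\cdot\frac{8s^2}{m^2}\le\frac{8s^2}{m}.
\]
Apply (F2) with $M=s$.
\end{proof}

This estimate loses a constant factor per particle. For distant sequences we need the exact leading term, since disjoint sequences collide with probability $\binom mr^{-1}$.

\begin{lemma}[Distant sequences]\label{lem:far}
For every $\beta\in(0,1)$ there are $c_0,\ell_1>0$ with the following property. Let $\ell\ge\ell_1$, and suppose that $\ell$ is an integer or $\mu>\frac13$. Let $x$ be balanced and $x'$ typical, with $r(x)=r(x')=r$ and $|x'\setminus x|\ge\beta K$. Put $j=|x\cap x'|$ and $k'=|x'|$. Then, for large $n$,
\[
\Pr[f(x)=f(x')]\le2\binom mr^{j/k'-1}\Bigl(\frac{9r\,e^{-c_0L}}{j}\Bigr)^{j},
\]
where the last factor is $1$ if $j=0$.
\end{lemma}

\begin{proof}
\textit{Step 1: a change of measure.}
Fix a set $Y$ of $r$ cells. By symmetry,
\[
\Pr[f(x)=f(x')]=\binom mr\Pr[f(x)=f(x')=Y].
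\]
Suppose a run has stayed inside $Y$ and has $b$ particles left, counting the current one. The current particle lands in $Y$ with probability
\[
w(b)=\frac{b}{m-r+b}\le\frac rm,\qquad\text{and}\qquad\prod_{b=1}^rw(b)=\binom mr^{-1}.
\]
Let the \emph{leading run} of a step be that of $x$ if the particle belongs to $x$, and that of $x'$ otherwise. Define a law $\mathbb Q$ by conditioning each step on the leading run landing in $Y$. The process is \emph{killed} if, at a common step, the run of $x'$ lands outside $Y$.

The conditioning probabilities are deterministic. Those of the steps of $x$ multiply to $\binom mr^{-1}$. Write $b'$ for the number of particles of $x'$ left at a given step. Then
\begin{equation}\label{eq:tilt}
\Pr[f(x)=f(x')]=\mathbb Q[\text{survival}]\prod_{\text{private to }x'}w(b')
=\mathbb Q[\text{survival}]\,\binom mr^{-1}\prod_{\text{common}}\frac1{w(b')}.
\end{equation}

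\textit{Step 2: the product.}
The last round has $j$ common steps, with distinct values of $b'$. Since $1/w(b)\le m/b$, they contribute at most $m^j/j!\le(em/j)^j$. For $1\le i\le L-1$, round $L-i$ has at most $j$ common steps, each with $b'>ik'$. As $w$ is increasing, they contribute at most $w(ik')^{-j}$. Monotonicity also gives
\[
w(ik')^{-k'}\le\prod_{(i-1)k'<b\le ik'}w(b)^{-1},\qquad\text{so}\qquad\prod_{i=1}^{L-1}w(ik')^{-1}\le\binom mr^{1/k'}.
\]
If $\ell$ is an integer, then $r=Lk'$, and the last inequality remains true with the extra factor $w(Lk')^{-1}=m/r$ on its left side. Otherwise $m\le3r$ for large $n$. In both cases,
\begin{equation}\label{eq:prod}
\prod_{\text{common}}\frac1{w(b')}\le\Bigl(\frac{3er}{j}\Bigr)^j\binom mr^{j/k'}.
\end{equation}

\textit{Step 3: survival.}
Consider a common step with $A,B\subseteq Y$. Suppose the best cell of $(A\cap B)^c$ lies in $B\setminus A$, and the best cell of $B^c$ lies outside $Y$. Then the leading run lands in $Y$ and the other run does not. By (F1), before conditioning, this event has probability
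\[
\frac{|B\setminus A|}{m-|A\cap B|}\cdot\frac{m-r}{m-|B|}\ge\frac{|B\setminus A|}{2m}.
\]
The conditioning event has probability at most $r/m$. So under $\mathbb Q$, the step kills the process with probability at least $|B\setminus A|/(2r)$.

It remains to show that $|B\setminus A|$ is large for a long time. Put $\theta=\beta/1200$, $\ell_1=2/\theta$ and $T=\lfloor\theta L\rfloor\ge\theta L/2$. For large $n$, we have $0.9LK\le r\le1.1LK$. The first $2T+1$ rounds contain at most $8TK$ steps, and during them $|A|,|B|\le4TK\le5\theta r$.

Under $\mathbb Q$, the leading run takes a uniform free cell of $Y$. A merge requires that cell to be occupied in the other run. In these rounds, each step is therefore a merge with probability at most $10\theta$. Let $M=\lceil\beta TK/2\rceil$. By (F2), at least $M$ merges occur in them with probability at most
\[
(160e\theta/\beta)^M\le e^{-M}.
\]

The first $T+1$ rounds contain at least $\beta TK$ private steps of $x'$. In the next $T$ rounds, as long as fewer than $M$ merges have occurred, \eqref{eq:disc} gives $|B\setminus A|\ge\beta TK/2$. These rounds contain $Tj$ common steps. Each of them then kills with probability at least $\beta TK/(4r)\ge\beta\theta/9$. Since $j\le2K$,
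\[
\mathbb Q[\text{survival}]\le e^{-\beta TK/2}+e^{-\beta\theta Tj/9}\le2e^{-c_0Lj},\qquad c_0=\beta\theta^2/18 .
\]
Combine this with \eqref{eq:tilt} and \eqref{eq:prod}.
\end{proof}

\subsection{The achievable rate}

We record a consequence of \eqref{eq:hbounds}. Let $\ell\ge1$ and $\mu=\ell p/R\le\frac12$. Then
\begin{equation}\label{eq:mu}
Rh_2(\mu)\ge h_2(p)\implies\mu\le e\,p^{1/\ell},\qquad\quad
Rh_2(\mu)\le h_2(p)\implies\mu\ge(p/e)^{1/\ell}.
\end{equation}

\begin{proposition}\label{prop:core}
There are absolute constants $c_1>0$ and $\ell_0\ge3$ with the following property. Let $\ell\ge\ell_0$ and $\mu=\ell p/R<\frac12$, and suppose that $\ell$ is an integer or $\mu>\frac13$. If
\[
Rh_2(\mu)=h_2(p)+p\eta,\qquad\eta=e^{-c_1\ell},
\]
then $R$ is $(1,\lceil\ell\rceil)$-achievable.
\end{proposition}

\begin{proof}
We use the occupancy encoder. The decoder outputs any typical sequence with the received codeword. Fix a balanced $x$ and put $r=r(x)$. We show that the expected number of typical $x'\ne x$ with $f(x')=f(x)$ tends to zero, uniformly in $x$. Some choice of rankings then has vanishing error probability, and it is stable by Lemma~\ref{lem:stable}. Only sequences with $r(x')=r$ need to be counted. Put $C_1=66\cdot82^3$ and $\beta=1/(4C_1)$.

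\smallskip
\noindent\textit{(i) Sequences with $|x'\setminus x|<\beta K$.}
Let $\tau=\max\{|x\setminus x'|,|x'\setminus x|\}$ and $\ell_-=\lfloor\ell\rfloor$. Every position owns $\ell_-$ or $L$ particles, so
\[
\ell_-\tau\le s\le L|x'\setminus x|\le\tfrac43\ell\tau .
\]
In particular, $\tau<2\beta K$. For large $n$, Lemma~\ref{lem:near} bounds the collision probability by $(30\mu\tau/K)^{\ell_-\tau}$, provided $30\mu\tau\le K$, which holds here. The number of sequences with a given $\tau$ is at most $(e|x|/\tau)^\tau(en/\tau)^\tau\le(8K^2/(p\tau^2))^\tau$. Together they contribute at most
\begin{equation}\label{eq:nearsum}
\Bigl[\frac{8(30\mu)^{\ell_-}}{p}\Bigl(\frac\tau K\Bigr)^{\ell_--2}\Bigr]^\tau .
\end{equation}
By \eqref{eq:mu} and the assumption on $\ell$ and $\mu$, we have $\mu^{\ell_-}\le3\mu^\ell\le3e^{\ell_-+1}p$. As $\ell_-\ge3$, the bracket is at most $(C_1\tau/K)^{\ell_--2}\le C_1\tau/K\le\frac12$. Hence \eqref{eq:nearsum} is at most $2^{-\tau}$, and it tends to zero for each fixed $\tau$. Its sum over $\tau\ge1$ tends to zero by dominated convergence.

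\smallskip
\noindent\textit{(ii) Sequences with $|x'\setminus x|\ge\beta K$.}
Take $c_0,\ell_1$ from Lemma~\ref{lem:far}, and set $c_1=c_0/3$. We have $\binom mr=2^{nh_2(p)+\eta K+o(n)}$. Since $2^{h_2(p)/p+\eta}\le2e/p$, it follows that
\[
\binom mr^{j/k'}\le2^{o(n)}(2e/p)^j .
\]
There are at most $(e|x|/j)^j$ choices of an intersection $x\cap x'$ of size $j$. For each of them, \eqref{eq:count} bounds the number of $x'$. By Lemma~\ref{lem:far}, the total contribution is at most
\[
2^{-\eta K+o(n)}\sum_{j=0}^{|x|}\Bigl(\frac{18e^2\,|x|\,r\,e^{-c_0L}}{j^2}\Bigr)^j
\le2^{-\eta K+o(n)}\exp\bigl(12\sqrt L\,e^{-c_0L/2}K\bigr).
\]
Here we used $18e^2|x|r\le144LK^2$ for large $n$, and $(a^2/j^2)^j\le e^a$. Choose $\ell_0\ge\ell_1$ so large that $\eta\ln2>12\sqrt L\,e^{-c_0L/2}$ for all $\ell\ge\ell_0$. The contribution then tends to zero.
\end{proof}

Small values of $L$ are covered by the next lemma, which is proved in the appendix.

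\begin{lemma}\label{lem:small}
If $L\le\Lambda$ is a positive integer, then $R^*(1,L)\le1000\,R_0(L)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:conv}. For the upper bound, put $\ell=\min\{L,\Lambda\}$ and $R_0=R_0(L)$. Then $R_0h_2(\ell p/R_0)=h_2(p)$ and $\ell p/R_0\le\frac12$.

Suppose first that $\ell\ge\ell_0$, and let $\eta=e^{-c_1\ell}$. We have
\[
\frac{d}{dR}\,Rh_2\Bigl(\frac{\ell p}{R}\Bigr)=\log\frac1{1-\ell p/R}\ge\frac{\ell p}{R}.
\]
So some $R\in(R_0,R_0e^{\eta/\ell}]$ satisfies $Rh_2(\ell p/R)=h_2(p)+p\eta$. Either $\ell=L$ is an integer, or $\ell=\Lambda$ and $\ell p/R\ge\frac12e^{-1/3}>\frac13$. Proposition~\ref{prop:core} therefore gives
\begin{equation}\label{eq:sharp}
R^*(1,L)\le(1+e^{-c_1\ell})R_0(L)\qquad\text{whenever }\ell=\min\{L,\Lambda\}\ge\ell_0 .
\end{equation}
Since $\Lambda\ge\frac12\log(1/p)$, we have $e^{-c_1\ell}\le e^{-c_1L}+p^{c_1/2}$.

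If $\ell<\ell_0$, a bound within an absolute constant factor suffices. When $\Lambda<\ell_0$, we have $p>4^{-\ell_0}$, and the identity map gives such a bound. Otherwise $L<\ell_0\le\Lambda$, and Lemma~\ref{lem:small} applies.
\end{proof}

The deduction of Corollary~\ref{cor:L} is in the appendix.

\subsection{The linear regime}

When $D_n'$ is linear in $n$, each codeword may be moved by a small linear distance. The next lemma uses this freedom to make a nearly injective map injective. It is an application of the blowing-up principle \cite{AGK}.

\begin{lemma}[Rearrangement]\label{lem:move}
Let $0<\nu\le\frac12$ satisfy $Rh_2(\nu)>h_2(p)$, let $\gamma>0$, and let $\pi$ be the Bernoulli$(\nu)$ product measure on $\{0,1\}^m$. Let $\mathcal A_n$ be a set of typical sequences of probability $1-o(1)$, and let $F:\mathcal A_n\to\{0,1\}^m$. Suppose that every $\mathcal B\subseteq\mathcal A_n$ of probability at least $1/n$ has $\pi(F(\mathcal B))\ge e^{-\gamma^2m}$. Then there are a set $\mathcal G_n\subseteq\mathcal A_n$ of probability $1-o(1)$ and an injection $\tilde f:\mathcal G_n\to\{0,1\}^m$ such that
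\[
d_H(\tilde f(x),F(x))\le\gamma m,\qquad|\tilde f(x)|\le\nu m+o(n).
\]
\end{lemma}

The proof is in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:lin}]
The lower bound is Theorem~\ref{thm:conv}(ii). Let $a$ be the constant $c$ of Corollary~\ref{cor:L}, and put $R_1=(1+p^a)h_2(p)$. If $R\ge R_1$, the corollary with $\delta=1$ and $D_n=1$ gives the upper bound.

Let $h_2(p)<R<R_1$. The corollary provides $(1,L)$-stable lossless codes of rate $R_1$, with $L\le\lambda(R_1)+2\le\lambda(R)+2$. Let $F$ consist of their first $m$ bits, and let $\mathcal A_n$ be the set of correctly decoded typical sequences. A set $\mathcal B\subseteq\mathcal A_n$ of probability at least $1/n$ has $2^{nh_2(p)-o(n)}$ elements. At most $2^{R_1n-m}$ of them share a value of $F$. With $\nu=\frac12$ and $n$ large, this gives
\[
\pi(F(\mathcal B))\ge2^{-n(R_1-h_2(p))-o(n)}\ge e^{-p^am}.
\]
Apply Lemma~\ref{lem:move} with $\gamma=p^{a/2}$. Encode by $\tilde f$ on $\mathcal G_n$ and by $F$ elsewhere, and decode by inverting $\tilde f$. Inputs at distance at most $d_1n$ have codewords at distance at most $(Ld_1+2\gamma R)n$. For small $p$, we have $2\gamma R\le p^{1+a/3}$.
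\end{proof}

For Theorem~\ref{thm:exact} we can send every atypical sequence to the center of the ball. Only typical pairs then need attention, and for them a Bloom filter leaves room to spare. The estimate of its fibers below follows the usual first-moment analysis in group testing \cite{AJS}.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Put $R_0=R_0(d_2/p)$. Since $\lceil2p/d_1\rceil\le2$, Theorem~\ref{thm:conv}(ii) shows that every achievable rate is at least $R_0$.

For achievability, put $\epsilon=(\log(1/p))^{-1/2}$ and $\alpha_0=1-d_1/(2p)$. Condition \eqref{eq:plateau} implies $\alpha_0>0$ and $\mu\ge2\sigma$. The function $R\mapsto Rh_2(\mu R_0/R)$ is strictly increasing, and $\mu R_0\le d_2$. So for every $R>R_0$ close enough to $R_0$, we can choose $\nu\in[\sigma,\mu)$ with
\[
\nu R<d_2,\qquad h_2(p)<Rh_2(\nu)<h_2(p)+\epsilon R,\qquad1-\bar\nu^{\alpha_0}\ge\frac{\nu+\sigma}{2},
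\]
where $\bar\nu=1-\nu$. For large $n$, we have $K\le\epsilon^2m$. Constants in $O(\cdot)$ below depend only on $\sigma$.

Attach each cell to each position independently with probability $1-\bar\nu^{1/K}$. Let $F(z)$ be the set of cells attached to some position in $z$. Call a typical $x$ \emph{regular} if
\[
\bigl||F(z)|-(1-\bar\nu^{|z|/K})m\bigr|\le\epsilon m\qquad\text{for all }z\subseteq x.
\]
By Hoeffding's inequality, this fails with probability at most $2^{|x|+1}e^{-2\epsilon^2m}=o(1)$.

Condition on the attachments of the positions in $x$, and suppose that $x$ is regular. Let $x'$ be typical, and put $z=x\cap x'$ and $\alpha=|z|/K$. The positions in $x'\setminus x$ miss each cell independently, with probability $\bar\nu^{1-\alpha+o(1)}$. For $F(x')=F(x)$, they must miss every cell outside $F(x)$ and hit every cell of $F(x)\setminus F(z)$. If $\alpha\le1-\epsilon$, regularity gives
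\[
-\frac1m\log\Pr[F(x')=F(x)]\ge\bar\nu^\alpha h_2(\bar\nu^{1-\alpha})-O(\epsilon\log(1/\epsilon))
\ge(1-\alpha)h_2(\nu)-O(\epsilon\log(1/\epsilon)).
\]
The second inequality holds because $\psi(t)=e^th_2(e^{-t})$ is concave with $\psi(0)=0$. Indeed, $\psi'(t)\ln2=\sum_{i\ge1}e^{-(i-1)t}/i$ is decreasing. If $\alpha>1-\epsilon$, the final bound is trivial.

By \eqref{eq:count} and \eqref{eq:hbounds}, at most $2^{(1-\alpha)nh_2(p)+3K+o(n)}$ typical sequences $x'$ have a given $\alpha$. The expected number of typical $x'$ with $F(x')=F(x)$ is therefore at most $2^{O(\epsilon\log(1/\epsilon))m}$. By Markov's inequality, we can fix the attachments so that the following holds. There is a set $\mathcal A_n$ of regular sequences, of probability $1-o(1)$, on which the fibers of $F$ have size at most $2^{O(\epsilon\log(1/\epsilon))m}$.

Each point of $F(\mathcal A_n)$ has $\pi$-measure at least $2^{-mh_2(\nu)-O(\epsilon)m}\ge2^{-nh_2(p)-O(\epsilon)m}$. Hence Lemma~\ref{lem:move} applies with $\gamma^2=O(\epsilon\log(1/\epsilon))$. Encode by $\tilde f$ on $\mathcal G_n$ and by the all-zero word elsewhere, and decode by inverting $\tilde f$.

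Every codeword has weight at most $\nu m+o(n)\le d_2n$. This proves stability unless both inputs lie in $\mathcal G_n$. If $x,x'\in\mathcal G_n$ and $d_H(x,x')\le d_1n$, then $|x\cap x'|\ge(\alpha_0-o(1))K$. Therefore
\[
d_H(\tilde f(x),\tilde f(x'))\le|F(x)|+|F(x')|-2|F(x\cap x')|+2\gamma m\le(\nu-\sigma+4\epsilon+2\gamma+o(1))m .
\]
Choose $p_0(\sigma)$ so that $4\epsilon+2\gamma<\sigma$. The last expression is then at most $d_2n$ for large $n$.
\end{proof}

\section{Numerical evaluations}\label{sec:num}

We first compare Corollary~\ref{cor:L} with the two classical families of stable encoders. Subadditivity of entropy shows that the expected codeword weight of any lossless code is at least $\mu(R)m-o(n)$. Suppose that every code bit is a parity of source bits, or that every code bit is an OR of source bits. Then $(1,L)$-stability means that a code bit has at most $Ln/m$ inputs on average. As in Gallager's bound, Jensen's inequality gives
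\[
L\ge R\,\frac{\ln(1-2\mu(R))}{\ln(1-2p)}\quad\text{(parities)},\qquad
L\ge R\,\frac{\ln(1-\mu(R))}{\ln(1-p)}\quad\text{(ORs)}.
\]
The table lists the limits of $L/\log(1/p)$ as $p\to0$ with $R=\rho\,h_2(p)$.

\begin{center}
\begin{tabular}{cccc}
\hline
$\rho$ & Optimal value & Lower bound for ORs & Lower bound for parities\\
\hline
$\downarrow1$ & $0.500$ & $0.693$ & $\infty$\\
$1.1$ & $0.357$ & $0.431$ & $0.576$\\
$1.5$ & $0.261$ & $0.287$ & $0.321$\\
$2$ & $0.220$ & $0.233$ & $0.249$\\
\hline
\end{tabular}
\end{center}

We next compare converses in the linear regime. Let $d_1=2p/J$, let $p\to0$, and then let $\rho\downarrow1$. By Theorem~\ref{thm:lin}, $d_2^*/h_2(p)$ tends to $1/J$. In the same limit, the clique bound of \cite{WG} gives $2h_2^{-1}(1/J)$, and their degree bound gives half of that. For $J=2$ the clique bound is $0.220$ and the true value is $0.5$. For $J=4$ the two values are $0.083$ and $0.25$.

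\section{Future work}\label{sec:future}

In the sublinear regime, our bounds do not give the exact rate for fixed $p$ and $L\ge2$. They also do not show that the entropy itself is achievable with $L$ close to $\Lambda$. In the linear regime with $2p/d_1$ not an integer, a gap remains outside the range of Theorem~\ref{thm:exact}. As $p\to0$ with $R/h_2(p)$ and $d_1/p$ fixed, this gap is a factor of at most $1+d_1/(2p)$ in $d_2$. Finally, our decoders search exhaustively. It would be useful to decode the occupancy encoder efficiently near its threshold.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:small}}

For $L=1$, use the identity map.

For $L\ge3$, use the occupancy encoder with $\ell=L$ and $R=1000R_0(L)$. By \eqref{eq:mu}, $\mu\le e\,p^{1/L}/1000$. Every competing sequence has $\tau\le|x|\le2K$, so $30\mu\tau\le K$ and the bound \eqref{eq:nearsum} applies to all of them. Its bracket is at most
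\[
8(0.082)^L(\tau/K)^{L-2}\le\tau/(4K)\le\tfrac12 .
\]
The sum over $\tau$ tends to zero as before.

For $L=2$, we use the cycle code of a graph \cite{DZ}. Take $v=\lceil5\sqrt p\,n\rceil$ vertices, and let each source position be an edge with two independent uniform endpoints. The expected number of cycles of length $g$, including loops and double edges, is at most $(2n/v)^g$. Remove the edges on cycles shorter than $\log\log n$, and store their bits verbatim. Their expected number is $o(n)$. For the remaining edges, store the parity of the degree of each vertex in the subgraph $x$. This encoder is $(1,2)$-stable.

The decoder returns a smallest edge set with the given parities. If it errs, some remaining cycle has at least half of its edges in $x$. For a cycle of length $g$, this has probability at most $(2\sqrt p)^g$. The expected error probability is thus at most $\sum_{g\ge\log\log n}(4/5)^g\to0$. By Markov's inequality, some graphs have both $o(n)$ removed edges and vanishing error. Hence $R^*(1,2)\le5\sqrt p$, while \eqref{eq:mu} gives $R_0(2)\ge2\sqrt p/e$. \qed

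\subsection*{Proof of Corollary \ref{cor:L}}

The lower bound is Theorem~\ref{thm:conv}(i). For the upper bound, take $c=c_1/3$ and $L=\lceil\lambda(R)+\delta\rceil$. If $L=1$, then $R\ge1$ and the identity map suffices. Otherwise we show that $R>R^*(1,L)$. We may assume that $p$ is small enough that $\Lambda\ge\ell_0$.

If $L\ge\Lambda$, then \eqref{eq:sharp} gives $R^*(1,L)\le(1+p^{c_1/2})h_2(p)<R$.

Let $L<\Lambda$, and put $u=\mu(R_0(L))$ and $\gamma=\delta/L$. Since $R\ge R_0(L)$ and $\lambda(R)\le L-\delta$, we have $\mu(R)\le(1-\gamma)u$. On $(0,u]$ we have $h_2''\le-1/u$. Taylor's formula and \eqref{eq:hbounds} then give
\[
h_2(u)-h_2((1-\gamma)u)\ge\gamma u\log\frac{1-u}{u}+\frac{\gamma^2u}{2}\ge\frac{\gamma^2}{2}\,u\log\frac1u\ge\frac{\gamma^2}{6}\,h_2(u).
\]
Thus $R/R_0(L)=h_2(u)/h_2(\mu(R))\ge1+\delta^2/(6L^2)$. This exceeds $1+e^{-c_1L}$ once $L$ is at least some $L_1(\delta)\ge\ell_0$, and then \eqref{eq:sharp} applies.

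Finally, let $2\le L<\min\{L_1(\delta),\Lambda\}$. By \eqref{eq:mu},
\[
\frac{R}{R_0(L)}\ge\frac{R_0(L-\delta)}{R_0(L)}\ge\frac{1}{2e^2}\,p^{-\delta/L^2}.
\]
This exceeds $1000$ for $p\le p_0(\delta)$, and Lemma~\ref{lem:small} applies. \qed

\subsection*{Proof of Lemma \ref{lem:move}}

Let $\mathcal Y$ be the set of words whose weight is within $m^{2/3}$ of $\nu m$. Join $x\in\mathcal A_n$ to $y\in\mathcal Y$ if $d_H(F(x),y)\le\gamma m$. Take a maximal matching in this bipartite graph, and let $\mathcal B$ be the set of unmatched elements of $\mathcal A_n$. It suffices to show that $\mathcal B$ has probability less than $1/n$ for large $n$.

Suppose not, and let $Z$ be the distance from a $\pi$-distributed word to $F(\mathcal B)$. Changing one coordinate changes $Z$ by at most one. McDiarmid's inequality \cite{McD} therefore bounds each of $\Pr[Z\ge\mathbb EZ+t]$ and $\Pr[Z\le\mathbb EZ-t]$ by $e^{-2t^2/m}$. Since $\Pr[Z=0]\ge e^{-\gamma^2m}$, we get $\mathbb EZ\le\gamma m/\sqrt2$. Hence $Z\le\gamma m$ with probability $1-o(1)$.

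It follows that $\mathcal B$ has at least $2^{mh_2(\nu)-o(n)}$ neighbors in $\mathcal Y$. This is more than $|\mathcal A_n|\le2^{nh_2(p)+o(n)}$. One of these neighbors is unmatched, which contradicts maximality. \qed

\end{document}
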